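# Coupled Completion of Higher-Order Tensors from Arbitrary Entries: Beyond the Square Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled coupled norms regularize a higher-order tensor through its square unfolding, and their excess risk bounds hold for any set of observed entries. For bounded tensors of order $K$, dimension $n$, and multilinear rank $r$, these bounds need at least $n^{3K/4}$ observations. The max norm of the same unfolding needs $r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}$. We construct a coupled norm, computable by semidefinite programming, that improves on both without any assumption on the observed positions. For ranks up to a small power of $n$, and up to logarithms, it needs at most $r^{3(\lfloor K/2\rfloor+1)/4}n^{K/2}$ observations. This falls to $r^{(\lfloor K/2\rfloor+1)/2}n^{K/2}$ when the factors are strongly incoherent. We give the bound for all ranks and sample sizes. In the incoherent case, we match it up to logarithms with a low-degree lower bound that concerns the learning problem itself and is not specific to convex methods.

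## 1 Introduction

Coupled completion predicts the missing entries of two tensors that share a mode. Wimalawarne, Yamada, and Mamitsuka (2018) formulated it as a convex problem. The same authors later added a scaling parameter and, for higher orders, the square norm of Mu, Huang, Wright, and Goldfarb (2014). The main theorems of that work (Wimalawarne, Yamada, & Mamitsuka, 2020, theorems 1 to 5) bound the transductive Rademacher complexity for arbitrary observed positions.

In this letter, we keep arbitrary positions and polynomial running time, and we improve the dependence on both dimension and rank for tensors with bounded entries. Our norm divides the positions into blocks and constrains each block by a kernel matrix. The kernels are tied together by a convex relaxation of their product structure across modes, which an unfolding discards. We also give evidence that the resulting rate is the best one available to efficient learners.

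We use the following notation. A tensor has order $K\ge2$ and dimension $n\ge2$ in each mode, with shorter modes padded by zeros. We put $N=n^K$ and $L=\log N$. Positions are elements $x\in[n]^K$, and an *$h$-slice* is a set of positions obtained by fixing all but $h$ coordinates. The matrix $[W_{(1)};V_{(1)}]$ joins the mode-1 unfoldings of $\mathcal W$ and $\mathcal V$. The symbols $\sigma,\sigma'$ denote independent vectors of independent uniform signs. Constants $C$ are absolute, while $C_K$ and $c_K$ depend only on the orders.

## 2 A Short Review on Risk Bounds for Coupled Completion

Let $\mathcal X$ and $\mathcal Y$ have orders $K$ and $K'$ and share their first mode. We are given sets of positions $P$ and $Q$, with $d=|P|+|Q|$. These $d$ positions are split uniformly at random into equal training and test sets, and the training values are revealed. The loss $l$ is $\Lambda$-Lipschitz in the prediction and bounded by $b_l$. The complexity of a hypothesis class $\mathbf W$ is

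$$
R_{P,Q}(\mathbf W)=\frac1d\,\mathbb E\sup_{(\mathcal W,\mathcal V)\in\mathbf W}\Big[\sum_{x\in P}\sigma_x\,l(\mathcal X_x,\mathcal W_x)+\sum_{x\in Q}\sigma'_x\,l(\mathcal Y_x,\mathcal V_x)\Big].
$$

With probability $1-\delta$, the average training and test losses differ, uniformly over $\mathbf W$, by at most

$$
C R_{P,Q}(\mathbf W)+Cb_l\sqrt{\log(2/\delta)/d}\tag{2.1}
$$

(El-Yaniv & Pechyony, 2007; Shamir & Shalev-Shwartz, 2014).

Take $K'=K$ and multilinear ranks $(r,\dots,r)$. For tensors of Frobenius norm at most $F$, the best choice of parameters in Wimalawarne et al. (2020, theorem 5) gives

$$
R_{P,Q}\le \frac{C\Lambda F\sqrt\phi}{d},\qquad \phi=r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}.\tag{2.2}
$$

## 3 Limitations of Existing Bounds

**3.1 Inefficiency with Sparse Observations.** A tensor with entries of order $B$ has $F\asymp B\sqrt N$, so equation 2.2 is useful only when $d\gg\sqrt{N\phi}$. The max norm of the square unfolding does better. It gives $R_{P,Q}\le C\Lambda B\sqrt{\phi/d}$ for arbitrary positions (Srebro & Shraibman, 2005; Linial, Mendelson, Schechtman, & Shraibman, 2007). We therefore take $\phi$ as the sample size to beat.

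**3.2 Dependence on the Rank.** Barak and Moitra (2016) reached the dimension factor $n^{K/2}$ under uniform sampling. Certificates for semirandom constraint satisfaction reach it for arbitrary positions (Abascal, Guruswami, & Kothari, 2021; Hsieh, Kothari, & Mohanty, 2023). Used for completion, these results pay for the square of an atomic norm, which can be of order $r^{K-1}$ at multilinear rank $r$.

Spectral methods have strong guarantees, but they assume uniform sampling and a model for the observed values (Montanari & Sun, 2018; Xia, Yuan, & Zhang, 2021). Tensor nuclear norms and tensor max norms improve the dependence on $n$ further, but they are intractable in general (Wimalawarne & Mamitsuka, 2018, 2021; Ghadermarzy, Plan, & Yılmaz, 2019).

## 4 Proposed Methods

**4.1 The Class of Tensors.** Let $1\le r\le n$ and $1\le\mu\le\sqrt r$. We write $\mathsf T(r,\mu,B)$ for the tensors that have a Tucker representation

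$$
\mathcal W_x=\langle\mathcal C,\,u_{1,x_1}\otimes\dots\otimes u_{K,x_K}\rangle,\qquad u_{k,i}\in\mathbb R^r,
$$

with two properties. First, the Gram matrices $G_k(i,i')=\langle u_{k,i},u_{k,i'}\rangle$ satisfy

$$
G_k(i,i)\le2r,\qquad \max_{i\ne i'}|G_k(i,i')|\le2\mu\sqrt r,\qquad \sum_{i\ne i'}G_k(i,i')^2\le4n^2r.\tag{4.1}
$$

Second, contracting $\mathcal C$ with one vector $u_{k,i_k}$ in each mode of any subset of modes leaves a tensor of Frobenius norm at most $B$.

At $\mu=\sqrt r$, this asks only for low rank and bounded entries. Smaller $\mu$ corresponds to the strong incoherence of Candès and Tao (2010).

**Lemma 1.** *Let $\mathcal W$ have multilinear rank at most $(r,\dots,r)$ and entries in $[-B,B]$. Then $\mathcal W\in\mathsf T(r,\sqrt r,B)$. If the orthogonal projections onto its mode subspaces have diagonal entries at most $2r/n$ and other entries at most $2\mu\sqrt r/n$ in absolute value, then $\mathcal W\in\mathsf T(r,\mu,B)$.*

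The quantity that replaces $\phi$ is

$$
\psi=\psi_\mu=\min_{1\le j\le K}\max\{a_j,b_j\},\qquad a_j=r^jn^{K-j},\quad b_j=(\mu r)^{j/2}n^{K/2}.\tag{4.2}
$$

Let $s$ be the smallest minimizer.

**4.2 Dividing the Positions into Blocks.** Fix $\Omega\subseteq[n]^K$ with $m=|\Omega|\ge\psi$, and put

$$
\lambda=m/\psi,\qquad \theta_j=\lambda r^j\max\{1,(\mu n)^j/\psi\}\quad(1\le j\le s).
$$

For $\Delta\ge1$, to *$\Delta$-split* a labeled set is to cut each class of equal labels into pieces of size $\lceil\Delta\rceil$ and at most one smaller piece.

For $h=1,\dots,s-1$ in turn, while some $h$-slice contains at least $\lceil\theta_h\rceil$ remaining positions, remove that many as a *block of level $h$*. Label the positions left at the end by their last $K-s$ coordinates and $\theta_s$-split them. These pieces are the blocks of level $s$. This greedy procedure adapts the decomposition of Guruswami, Kothari, and Manohar (2022) and Hsieh et al. (2023), with thresholds that depend on the rank.

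For a set $J$ of modes with $1\le|J|\le h$, let $\mathsf E_{h,J}$ consist of the ordered pairs $(x,y)$ that lie in one block of level $h$ and differ exactly in the modes of $J$.

**4.3 Relaxing Products of Kernels.** The next lemma is the main technical step. Its explicit construction is in appendix B.

**Lemma 2.** *For each $h$ and $J$, one can construct a compact symmetric convex set $\mathsf Z_{h,J}\subset\mathbb R^{\mathsf E_{h,J}}$, with a semidefinite description of size $m^{O(1)}$, that has the following properties.*

*(a) It contains the vector $\big(\prod_{k\in J}G_k(x_k,y_k)\big)_{(x,y)}$ for all Gram matrices satisfying equation 4.1.*

*(b) It satisfies*
$$
\mathbb E\sup_{z\in\mathsf Z_{h,J}}\sum_{(x,y)}\sigma_x\sigma_yz_{xy}\le C_KL\,\psi\,\theta_{|J|}.
$$

Let $\mathsf K_\Omega$ consist of the vectors $w\in[-1,1]^\Omega$ for which there are symmetric matrices $\Pi_b$, one for each block $b$, such that:

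1. $\Pi_b\succeq w_bw_b^\top$, where $w_b$ is the restriction of $w$ to $b$.
2. The diagonal entries of $\Pi_b$ equal $(2r)^h$, where $h$ is the level of $b$.
3. For all $h$ and $J$, the entries indexed by $\mathsf E_{h,J}$ form a vector in $(2r)^{h-|J|}\mathsf Z_{h,J}$.

If $m<\psi$, we simply take $\mathsf K_\Omega=[-1,1]^\Omega$. In both cases, $\mathsf K_\Omega$ is convex and symmetric. It contains a neighborhood of zero, since the $\Pi_b$ may be taken diagonal. We write $\|\mathcal W\|_\Omega$ for its gauge evaluated at $\mathcal W|_\Omega$. Optimizing over kernel matrices in transduction goes back to Lanckriet, Cristianini, Bartlett, El Ghaoui, and Jordan (2004).

**4.4 The Coupled Norm and Its Optimization.** For $\gamma>0$, we define

$$
\|\mathcal W,\mathcal V\|^{(\gamma)}=\max\Big\{\gamma\,\|[W_{(1)};V_{(1)}]\|_{\rm tr},\ \frac{\|\mathcal W\|_P}{B_{\mathcal W}},\ \frac{\|\mathcal V\|_Q}{B_{\mathcal V}}\Big\}.\tag{4.3}
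$$

The two gauges use parameters $(K,r,\mu)$ and $(K',r',\mu')$, with values $\psi$ and $\psi'$ in equation 4.2. They depend on the positions but not on the observed values. Condition 1 is a linear matrix inequality by the Schur complement. Minimizing the squared or absolute training loss over the unit ball is therefore a semidefinite program of polynomial size.

## 5 Theoretical Analysis

**5.1 Excess Risk for Arbitrary Observations.**

**Theorem 1.** *For every $\Omega\subseteq[n]^K$, the set $\mathsf K_\Omega$ contains $\mathcal W|_\Omega$ for all $\mathcal W\in\mathsf T(r,\mu,1)$, and*

$$
\mathbb E\sup_{w\in\mathsf K_\Omega}\langle\sigma,w\rangle\le C_K\sqrt{|\Omega|\,\psi\log n}.
$$

**Theorem 2.** *Let $P$ and $Q$ be arbitrary, and let $\mathbf W$ be the unit ball of equation 4.3. For every $\gamma>0$,*

$$
R_{P,Q}(\mathbf W)\le\frac{C_K\Lambda\sqrt{\log n}}{d}\Big(B_{\mathcal W}\sqrt{|P|\,\psi}+B_{\mathcal V}\sqrt{|Q|\,\psi'}\Big).\tag{5.1}
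$$

*If $\gamma^{-2}\ge r_{(1)}(B_{\mathcal W}^2n^K+B_{\mathcal V}^2n^{K'})$, then $\mathbf W$ contains every pair in $\mathsf T(r,\mu,B_{\mathcal W})\times\mathsf T(r',\mu',B_{\mathcal V})$ whose coupled unfolding has rank at most $r_{(1)}$. With probability $1-\delta$, the minimizer of the training loss over $\mathbf W$ has excess test loss, relative to every member of $\mathbf W$, at most twice the quantity in equation 2.1.*

For equal parameters, the rate is $\Lambda B\sqrt{\psi\log n/d}$. Taking $j=\lfloor K/2\rfloor$ shows that $\psi\le\phi$ always. Taking $j=K-1$ shows that $\psi_1$ is polynomially smaller than $\phi$ for every $K\ge3$ and $r=n^\alpha$ with $0<\alpha<1$. If $s_0=\lfloor K/2\rfloor+1$ and $r^{s_0}\le n$, then

$$
\psi_1=r^{s_0/2}n^{K/2},\qquad \psi_{\sqrt r}=\min\{\phi,\ r^{3s_0/4}n^{K/2}\}.
$$

The exponent of the rank thus drops from about $K/2$ to about $3K/8$ for all bounded tensors, and to about $K/4$ for incoherent ones.

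Table 1: Sufficient Numbers of Observations for $r^{s_0}\le n$, Ignoring Logarithms.

| $K$ | Scaled coupled norms | Square max norm | Theorem 2, all bounded tensors | Theorem 2, incoherent |
|---|---|---|---|---|
| 3 | $r^{1/2}n^{5/2}$ | $rn^2$ | $r^{3/2}n^{3/2}$ | $rn^{3/2}$ |
| 4 | $rn^3$ | $r^2n^2$ | $r^2n^2$ | $r^{3/2}n^2$ |
| 5 | $rn^4$ | $r^2n^3$ | $r^{9/4}n^{5/2}$ | $r^{3/2}n^{5/2}$ |
| 6 | $r^{3/2}n^{9/2}$ | $r^3n^3$ | $r^3n^3$ | $r^2n^3$ |
| 8 | $r^2n^6$ | $r^4n^4$ | $r^{15/4}n^4$ | $r^{5/2}n^4$ |

Equation 2.2 needs only a Frobenius bound, so it can be better for very spiky tensors. Intersecting $\mathbf W$ with a ball of the scaled coupled norm retains the smaller of the two bounds.

**5.2 A Matching Low-Degree Lower Bound.** In this section, $\psi=\psi_1$, $K$ is fixed, and $n\to\infty$. One tensor suffices, since its coupled partner may be zero. Let $\psi\le d\le N$. Under the null law $\mathbb P_0$, each position enters $\Omega$ independently with probability $d/N$, and the labels $y\in\{\pm1\}^\Omega$ are uniform.

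**Theorem 3.** *Let $1\le D\le n^{1/10}$ be an integer, and put*

$$
\ell=DL,\qquad \tau=\ell^{-K-2}\sqrt{\psi/d},\qquad \mu_0=\min\{\sqrt r,\,2\sqrt{\log n}\}.
$$

*For large $n$, there is a law $\mathbb P_1$ of $(\Omega,y)$ with the following properties.*

*(a) With probability $1-o(1)$, some $\mathcal W\in\mathsf T(r,\mu_0,1)$ satisfies $\sum_{x\in\Omega}y_x\mathcal W_x\ge\tau|\Omega|$.*

*(b) If $f(\Omega,y)$ is a polynomial of degree at most $D$ in $y$, with arbitrary dependence on $\Omega$, then $|\mathbb E_1f-\mathbb E_0f|\le\ell^{-1}(\mathbb E_0f^2)^{1/2}$.*

**Corollary 1.** *Consider a learner with predictions in $[-1,1]$. Suppose that, for every $\Omega$ with $d/2\le|\Omega|\le2d$ and all sign labels, its excess absolute test loss relative to $\mathsf T(r,\mu_0,1)$ is at most $\tau/4$ with probability at least $2/3$. Then one run of the learner distinguishes $\mathbb P_1$ from $\mathbb P_0$ with advantage $2/3-o(1)$.*

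Take $D=\lceil\log^2n\rceil$, and note that $\psi_{\mu_0}\le\mu_0^{K/2}\psi_1$. If these two laws cannot be distinguished in polynomial time, then the rate in theorem 2 at $\mu=\mu_0$ is optimal up to logarithms among all efficient learners.

That hardness assumption is unproved. Part b is the customary evidence for such assumptions (Kunisky, Wein, & Bandeira, 2019), although low-degree bounds do not imply hardness in general (Mao, 2026). The passage from learning to distinguishing follows Daniely, Linial, and Shalev-Shwartz (2013).

## 6 Conclusion

Relaxing products of mode kernels gives a tractable coupled norm that improves on square unfoldings for arbitrary observed positions. For strongly incoherent tensors, its rate matches a low-degree lower bound at every order and rank. Without incoherence, a gap between $\psi_1$ and $\psi_{\sqrt r}$ remains, and at $K=4$ and $K=6$ we do not improve on the max norm. The semidefinite programs are large, and we have not evaluated them experimentally.

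## Appendix A: Preliminaries

**Proof of Lemma 1.** Let $U$ be a mode subspace. By Kiefer and Wolfowitz (1960), there is a probability vector $\pi^*$ on $[n]$ such that $w_i^2\le r\sum_{i'}\pi^*_{i'}w_{i'}^2$ for all $w\in U$ and all $i$. Let $\pi$ be the average of $\pi^*$ and the uniform distribution. Let $u_i$ list the values at $i$ of an $L_2(\pi)$-orthonormal basis of $U$, padded with zeros to length $r$.

Then $G(i,i)=\sup\{w_i^2:w\in U,\ \|w\|_{L_2(\pi)}\le1\}\le2r$, and hence $|G(i,i')|\le2r$. Also,

$$
\sum_{i,i'} G(i,i')^2\le4n^2\sum_{i,i'}\pi_i\pi_{i'}G(i,i')^2\le4n^2r.
$$

Expand $\mathcal W$ in these bases. By Parseval's identity, the squared norm of a contracted core is a weighted average of $\mathcal W_x^2$ over a slice, so it is at most $B^2$. For the second claim, take $\pi$ uniform, so that $G$ is $n$ times the projection. $\square$

We use the following decoupling inequality (Vershynin, 2018, section 6.1). For any seminorm and any vectors $v_{xy}$,

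$$
\mathbb E\Big\|\sum_{x\ne y}\sigma_x\sigma_yv_{xy}\Big\|\le4\,\mathbb E\Big\|\sum_{x\ne y}\sigma_x\sigma'_yv_{xy}\Big\|.\tag{A.1}
$$

Next, let $\mathsf H$ be a set of at most $N^4$ elements with two partitions, called rows and columns. Its *trace set of radius $\rho$* consists of the vectors $z_\omega=M_{{\rm row}(\omega),{\rm col}(\omega)}$ with $\|M\|_{\rm tr}\le\rho$. It contains $z_\omega=\alpha_{{\rm row}(\omega)}\beta_{{\rm col}(\omega)}$ whenever $\|\alpha\|_2\|\beta\|_2\le\rho$.

Suppose that each $\omega\in\mathsf H$ carries positions $x_1(\omega),\dots,x_q(\omega)$, with $q\le4$. For $I\subseteq[q]$, let $\mathsf r_I$ be the largest number of elements with a given row and given positions $(x_a)_{a\in I}$. Define $\mathsf c_I$ in the same way for columns.

**Lemma 3.** *For independent sign vectors $\sigma^{(1)},\dots,\sigma^{(q)}$, the supremum over the trace set satisfies*

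$$
\mathbb E\sup_z\sum_\omega z_\omega\prod_{a=1}^q\sigma^{(a)}_{x_a(\omega)}\le C\rho L^{q/2}\max_{I\subseteq[q]}\sqrt{\mathsf r_I\,\mathsf c_{I^c}}.
$$

**Proof.** The supremum is $\rho\|Y\|_{\rm op}$, where $Y=\sum\sigma^{(1)}_{x_1}\cdots\sigma^{(q)}_{x_q}A_{x_1\dots x_q}$. Here each entry of $A_{x_1\dots x_q}$ counts the elements with that row, that column, and those positions.

Let $A^{[I]}$ arrange all these coefficients with rows indexed by $({\rm row},x_I)$ and columns by $({\rm col},x_{I^c})$. Since the dimensions and the number of signs are at most $N^4$, the iterated noncommutative Khintchine inequality gives

$$
\mathbb E\|Y\|_{\rm op}\le CL^{q/2}\max_I\|A^{[I]}\|_{\rm op}
$$

(Bandeira, Lucca, Nizić-Nikolac, & van Handel, 2025, theorem 2.4). The matrix $A^{[I]}$ is nonnegative, with row sums at most $\mathsf r_I$ and column sums at most $\mathsf c_{I^c}$. Its norm is therefore at most $\sqrt{\mathsf r_I\mathsf c_{I^c}}$. $\square$

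## Appendix B: Excess Risk Bounds

We first record that

$$
\psi\ge rn,\qquad n^{s-1}\le\psi,\qquad \theta_sn^{K-s}\le m.\tag{B.1}
$$

The first inequality holds because $a_1\ge rn$ and $b_j\ge rn$ for $j\ge2$. The second is trivial if $s=1$. If $s>1$, minimality of $s$ and $b_{s-1}\le b_s\le\psi$ force $a_{s-1}>\psi$. Hence $n^{s-1}=r^{s-1}N/a_{s-1}\le b_s^2/\psi\le\psi$. For the third, $\theta_sn^{K-s}=\lambda\max\{a_s,b_s^2/\psi\}\le\lambda\psi$.

It follows that there are at most $2m/\theta_h$ blocks of level $h$. Each has at most $2\theta_h$ positions. By the order of removal, each meets every $i$-slice with $1\le i<h$ in at most $\theta_i$ positions.

**Proof of Lemma 2.** Write $\mathsf E=\mathsf E_{h,J}$ and $j=|J|$, and call the two members of a pair *partners*. Every position has at most $2\theta_j$ partners, so $|\mathsf E|\le2m\theta_j$. We also have the following property.

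> $(\ast)$ For $1\le i<j$, a position has at most $\theta_i$ partners with prescribed values in $j-i$ given modes of $J$.

By equation A.1, it suffices to prove part b with $\sigma_x\sigma'_y$ in place of $\sigma_x\sigma_y$.

*Case 1: $J=\{k\}$.* Put $\Delta=(\psi\theta_1/(rn))^2\ge\theta_1^2$. Form rows by $\Delta$-splitting $\mathsf E$ according to $x_k$, and columns by $\Delta$-splitting according to $y_k$. Since $\theta_1\ge\lambda r$, each partition has at most

$$
n+2m\theta_1/\Delta\le n+2rn^2/\psi\le3n
$$

pieces. The matrix of values $G_k(x_k,y_k)$ factors as $FF'^\top$, where the rows of $F$ and $F'$ have squared length at most $2r$. Its trace norm is thus at most $6rn$, and we take the trace set of this radius. All products $\mathsf r_I\mathsf c_{I^c}$ are at most $4\Delta$. Lemma 3 gives the bound $CLrn\sqrt\Delta=CL\psi\theta_1$.

*Normalization for $j\ge2$.* Put $\kappa_k=G_k/(2\mu\sqrt r)$ and $\nu=n/\mu\ge1$. The off-diagonal entries of $\kappa_k$ are bounded by 1, and their squares sum to at most $\nu^2$. Set

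$$
v=\max\{\psi/n^j,\mu^j\},\qquad u=2\lambda^2r^jv^2,
$$

so that $\psi\theta_j=\lambda r^jn^jv$. Then $|\mathsf E|/\nu^j\le2\lambda^2r^jv\mu^j\le u$. Equation B.1 also gives $\theta_i\le\lambda(r\mu)^i$ for $i<s$. Therefore,

$$
|\mathsf E|\le u\nu^j,\qquad \theta_i\theta_{j-i}\le u\quad(1\le i<j).\tag{B.2}
$$

We will construct a set containing every vector $\big(\prod_{k\in J}\kappa_k(x_k,y_k)\big)$, with expected supremum at most $CL\nu^j\sqrt u$. Scaling it by $(2\mu\sqrt r)^j$ proves the lemma, because

$$
(2\mu\sqrt r)^j\nu^j\sqrt u=2^j\sqrt2\,\psi\theta_j.
$$

For $A\subseteq J$, the *$A$-label* of $(x,y)$ is $((x_k,y_k))_{k\in A}$. Suppose that a set $\mathsf H$ is $\Delta$-split by labels made of $t$ such coordinate pairs. Let $\alpha$ assign to each piece the product of the $t$ corresponding entries of the $\kappa_k$. Counting incomplete and complete pieces separately gives

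$$
\|\alpha\|_2^2\le\nu^{2t}+|\mathsf H|/\Delta.\tag{B.3}
$$

*Case 2: $j=2g$.* Divide $J$ into halves $J_1$ and $J_2$. Form rows and columns by $u$-splitting according to the $J_1$-label and the $J_2$-label. By equations B.2 and B.3, the trace set of radius $2\nu^j$ contains the required vectors.

We have $\mathsf r_\emptyset,\mathsf c_\emptyset\le2u$. The counts with one position given are at most $\theta_g$, and those with both given are at most 1. Lemma 3 yields $CL\nu^j\sqrt u$.

*Case 3: $j=2g+1\ge3$.* Write $J=J_1\cup J_2\cup\{k\}$ with $|J_1|=|J_2|=g$. While possible, remove groups of $\lceil u\rceil$ pairs with a common $(J_1\cup\{k\})$-label, and call their union $\mathsf E_1$. Then do the same with $J_2$ to obtain $\mathsf E_2$. In the remainder $\mathsf E_0$, each label of either type occurs at most $u$ times. Our set is a Cartesian product over these three parts.

On $\mathsf E_1$, take the removed groups as rows. There are at most $\nu^j$ of them. Form columns by $u$-splitting according to the $J_2$-label. The trace set of radius $2\nu^j$ contains the required vectors. With one position given, the row count is at most $\theta_g$ and the column count at most $\theta_{g+1}$. All products in lemma 3 are at most $2u$, so the bound is again $CL\nu^j\sqrt u$. The part $\mathsf E_2$ is symmetric.

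On $\mathsf E_0$, we use the Cauchy–Schwarz device for odd orders (Coja-Oghlan, Goerdt, & Lanka, 2007; Barak & Moitra, 2016). Here the signs $\sigma_x\sigma'_y$ of different pairs are dependent, and the counts below account for this.

Form pieces $e$ by $u\nu^{j-2}$-splitting $\mathsf E_0$ according to the $\{k\}$-label. Let $\mathsf H$ consist of the quadruples $(x,y;x',y')$ whose two pairs lie in one piece. Then $|\mathsf H|\le2u^2\nu^{4g}$. We admit $z$ if there are matrices $\Xi_e$ and numbers $\eta_e$ with

$$
\begin{pmatrix}\Xi_e&z_e\\ z_e^\top&\eta_e\end{pmatrix}\succeq0,\qquad \sum_e\eta_e\le2\nu^2,\tag{B.4}
$$

such that the vector $\Xi\in\mathbb R^{\mathsf H}$ of all their entries satisfies constraints i to iii below.

For a product of kernels, take $\Xi_e=f_ef_e^\top$, where $f_{xy}=\prod_{a\in J_1\cup J_2}\kappa_a(x_a,y_a)$, and let $\eta_e$ be the square of the value of $\kappa_k$ on $e$. Equation B.4 then follows from equation B.3.

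The *row label* of a quadruple consists of the $J_1$-label of $(x,y)$ and the $J_2$-label of $(x',y')$. Its *column label* is defined with $J_1$ and $J_2$ exchanged. The intended $\Xi$ is a row factor times a column factor, each a product of $2g$ kernel entries.

**i. Quadruples with $x\ne x'$ and $y\ne y'$.** We $u^2$-split these by row label and by column label, and require $\Xi$ to lie in the trace set of radius $3\nu^{4g}$. The intended $\Xi$ does so by equation B.3. Two applications of equation A.1 replace $\sigma_x\sigma'_y\sigma_{x'}\sigma'_{y'}$ by a product from four independent sign vectors. Within a fixed row or column, the counts are as follows.

- With no position given, there are at most $2u^2$ quadruples.
- With one position given, its partner has at most $\theta_{g+1}$ choices by $(\ast)$. The other pair then has a known label on $k$ and on one of $J_1,J_2$, so it has at most $u$ choices.
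- With two positions of the same pair given, the other pair has at most $u$ choices.
- With one position of each pair given, the first partner has at most $\theta_{g+1}$ choices. This fixes the $\{k\}$-label, so the second partner has at most $\theta_g$ choices. The total is at most $u$.
- With three positions given, there are at most $\theta_g$ quadruples. With four, there is at most one.

By equation B.2, every product $\mathsf r_I\mathsf c_{I^c}$ is at most $2u^2$. The expected supremum over this part is at most $CL^2\nu^{4g}u$.

**ii. Quadruples with $x=x'$ and $y\ne y'$.** There are at most $|\mathsf E|\theta_{2g}$ of these. We split them by row label and by column label with $\Delta=u^2/\theta_1\ge1$. Since

$$
|\mathsf E|\theta_{2g}/\Delta\le\nu^j\le\nu^{4g},
$$

we may again impose the trace set of radius $3\nu^{4g}$. The sign of such a quadruple is $\sigma'_y\sigma'_{y'}$, which we decouple once.

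Either label determines $x$ on $J_1\cup J_2$. If one of $y,y'$ is also given, then $x$ has at most $\theta_1$ choices, and the other of $y,y'$ has at most $\theta_g$. Thus the counts with zero, one, and two of $y,y'$ given are at most $2u^2/\theta_1$, $\theta_1\theta_g\le u$, and $\theta_1$. Lemma 3 gives $CL\nu^{4g}u$. Quadruples with $x\ne x'$ and $y=y'$ receive the symmetric constraint and satisfy the same bound.

**iii. Quadruples with $x=x'$ and $y=y'$.** We require these entries of $\Xi$ to be at most 1. They contribute at most $|\mathsf E|\le u\nu^{4g}$.

Finally, put $\zeta_{xy}=\sigma_x\sigma'_y$. Equation B.4 implies

$$
\langle\zeta,z\rangle\le\sum_e\sqrt{\eta_e\,\zeta_e^\top\Xi_e\zeta_e}\le\Big(2\nu^2\sum_e\zeta_e^\top\Xi_e\zeta_e\Big)^{1/2}.
$$

The expected supremum of the last sum is at most $CL^2\nu^{4g}u$ by i to iii. Jensen's inequality gives $CL\nu^j\sqrt u$.

Each set constructed above is compact, symmetric, and convex. It is described by trace norm and semidefinite constraints on matrices of order $O(m^4)$. $\square$

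**Proof of Theorem 1.** Every $\mathcal W\in\mathsf T(r,\mu,1)$ has entries in $[-1,1]$, as we see by contracting all modes. If $m<\psi$, the supremum equals $m\le\sqrt{m\psi}$, and we are done.

Let $m\ge\psi$, and let $\tilde G_k\succeq G_k$ be obtained by raising each diagonal entry of $G_k$ to $2r$. A block $b$ of level $h$ lies in an $h$-slice, with free modes $H$, say. On this slice, $\mathcal W_x=\langle Z,\bigotimes_{k\in H}u_{k,x_k}\rangle$ for a contracted core $Z$ of norm at most 1. Hence

$$
w_bw_b^\top\preceq\Big(\bigotimes_{k\in H}G_k\Big)\Big|_b\preceq\Big(\bigotimes_{k\in H}\tilde G_k\Big)\Big|_b=:\Pi_b.
$$

The diagonal entries of $\Pi_b$ equal $(2r)^h$. Its entry at a pair in $\mathsf E_{h,J}$ is $(2r)^{h-|J|}\prod_{k\in J}G_k(x_k,y_k)$. Lemma 2a proves the containment.

For any $w\in\mathsf K_\Omega$, summing over the blocks of level $h$ gives

$$
\sum_b\langle\sigma_b,w_b\rangle\le\Big(\frac{2m}{\theta_h}\sum_b\sigma_b^\top\Pi_b\sigma_b\Big)^{1/2}.
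$$

We have $mr^h\le\psi\theta_h$ and $r^{h-j}\theta_j\le\theta_h$ for $j\le h$. By lemma 2b,

$$
\mathbb E\sup\sum_b\sigma_b^\top\Pi_b\sigma_b\le m(2r)^h+C_KL\psi\sum_J(2r)^{h-|J|}\theta_{|J|}\le C_KL\psi\theta_h.
$$

Each of the at most $K$ levels therefore contributes at most $C_K\sqrt{Lm\psi}$. $\square$

**Proof of Theorem 2.** The contraction principle (Meir & Zhang, 2003) bounds $dR_{P,Q}(\mathbf W)$ by

$$
\Lambda\,\mathbb E\sup_{\mathbf W}\big[\langle\sigma,\mathcal W|_P\rangle+\langle\sigma',\mathcal V|_Q\rangle\big].
$$

Applying theorem 1 to each term gives equation 5.1. The containment follows from theorem 1 and $\|M\|_{\rm tr}\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. For the last assertion, apply equation 2.1 to the minimizer and to the comparator. $\square$

## Appendix C: The Lower Bound

**Proof of Theorem 3.** We hide a random Tucker tensor by adding noise that cancels its correlations between nearby positions. This is a form of quiet planting, as used by Bandeira, Kunisky, and Wein (2020).

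*Construction.* Put $p=d/N$ and $\lambda=d/\psi$. Let $t\ge1$ be the smallest integer with $b_t\ge\psi$. It exists because $b_K\ge a_K$. For $1\le j<t$, we then have $a_j\ge\psi$.

Draw $\Omega$ as under $\mathbb P_0$. Independently draw uniform vectors $u_{k,i}\in\{\pm1\}^r$ and a core with independent $\mathcal N(0,r^{-K})$ entries. Let $\mathcal T$ be the resulting tensor. Given the factors, it is Gaussian with covariance

$$
\Pi(x,x')=\prod_k G_k(x_k,x_k')/r.
$$

Write $\Pi=I+\Pi^<+\Pi^\ge$, where $\Pi^<$ holds the entries at Hamming distance $1,\dots,t-1$, and $\Pi^\ge$ holds those at distance at least $t$.

For a set $S$ of modes, let $\Pi_S=\bigotimes_{k\in S}(G_k/r)\otimes I$. This matrix keeps the entries of $\Pi$ whose positions agree outside $S$. Inclusion–exclusion gives

$$
\|\Pi^<|_\Omega\|_{\rm op}\le3^K\max_{|S|<t}\|\Pi_S|_\Omega\|_{\rm op}.
$$

We use two standard tail bounds. An $n\times r$ sign matrix has norm at most $C(\sqrt n+\sqrt r+\sqrt a)$ except with probability $2e^{-a}$ (Vershynin, 2018, theorem 4.4.5). A sum $Y$ of independent matrices between $0$ and $I$, of dimension at most $N$, has norm at most $2\|\mathbb EY\|_{\rm op}+L+a$ except with probability $e^{-a}$ (Tropp, 2012).

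Take $a=5\ell$. The first bound gives $\|G_k\|_{\rm op}\le Cn\ell$. Since $\Pi_S$ is a Gram matrix of unit vectors, the second bound applies to the sum of their outer products over $\Omega$. It gives

$$
\|\Pi_S|_\Omega\|_{\rm op}\le2p(Cn\ell/r)^{|S|}+6\ell.
$$

Moreover, $p(n/r)^j=d/a_j\le\lambda$ for $1\le j<t$. Thus, for $\Gamma=C_K\lambda\ell^K$ with a suitable $C_K\ge3^K$, the event $\mathcal E=\{\|\Pi^<|_\Omega\|_{\rm op}\le\Gamma\}$ fails with probability at most $e^{-4\ell}$.

On $\mathcal E$, draw $Z\sim\mathcal N(0,\Gamma I-\Pi^<|_\Omega)$ independently of the core, and set $F=\mathcal T|_\Omega+Z$. Given $\Omega$ and the factors, $F$ has covariance $(1+\Gamma)I+\Pi^\ge|_\Omega$. Put

$$
\varepsilon^2=\frac1{40\ell(1+\Gamma)}.
$$

Draw independent signs $y_x$ whose means are $\varepsilon F_x$ clipped to $[-1,1]$. A given entry is clipped with probability at most $2e^{-20\ell}$. Off $\mathcal E$, draw uniform signs. This defines $\mathbb P_1$.

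*Part a.* Hoeffding's inequality gives the entrywise bounds in equation 4.1, with $\mu=\mu_0$, with probability $1-o(1)$. The variables $G_k(i,i')^2$ for $i<i'$ are pairwise independent, with mean $r$ and variance at most $2r^2$. Chebyshev's inequality gives the remaining bound in equation 4.1.

Given the factors, each contracted core has independent, identically distributed centered Gaussian entries and expected squared norm 1. Its norm exceeds $4\sqrt L$ with probability at most $N^{-4}$, and there are at most $N^2$ contractions. Hence $\mathcal T/(4\sqrt L)\in\mathsf T(r,\mu_0,1)$ with probability $1-o(1)$.

A nonnegative quadratic form $X$ of mean 1 in centered Gaussian variables satisfies $\mathbb Ee^{-aX}\le(1+2a)^{-1/2}$. Markov's inequality then gives $\Pr(X\le\delta)\le\sqrt{e\delta}$. Put $A=\|\mathcal T|_\Omega\|_2$. Since $A^2$ has conditional mean $|\Omega|$, with probability $1-o(1)$ we have $d/2\le|\Omega|\le2d$ and $A^2\ge d/L$.

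On $\mathcal E$, when no entry is clipped,

$$
\sum_x y_x\mathcal T_x=\varepsilon A^2+\varepsilon\langle Z,\mathcal T|_\Omega\rangle+\sum_x\big(y_x-{\rm clip}(\varepsilon F_x)\big)\mathcal T_x.
$$

Given $\Omega$, the factors, and the core, each of the last two terms is centered with variance at most $A^2$. Both are therefore at most $LA$ in absolute value with probability $1-o(1)$. Since $\psi\ge n^{K/2}$ and $D\le n^{1/10}$, we have $\varepsilon\sqrt{d/L}\gg L$. The sum is thus at least $\varepsilon d/(2L)$. Dividing by $4\sqrt L\,|\Omega|$ leaves at least

$$
c_K\ell^{-K/2-2}\sqrt{\psi/d}\ge\tau.
$$

*Part b.* For $T\subseteq\Omega$, let $\hat c_T=\mathbb E_1[\prod_{x\in T}y_x\mid\Omega]$. By Fourier expansion and the Cauchy–Schwarz inequality, it suffices to show that

$$
\mathbb E_\Omega\sum_{T\subseteq\Omega,\ 1\le|T|\le D}\hat c_T^{\,2}\le\ell^{-2}.\tag{C.1}
$$

Define

$$
c_T=\varepsilon^{|T|}\sum_{M}\mathbb E\prod_{\{x,x'\}\in M}\Pi^\ge(x,x'),
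$$

where $M$ ranges over the perfect matchings of $T$. By Wick's formula, $c_T$ differs from $\hat c_T$ only through clipping and through the event $\mathcal E^c$.

The $L_{2D}$ norm of $\varepsilon F_x$ is at most 1, so Hölder's inequality bounds the effect of clipping by $(2De^{-20\ell})^{1/2}\le e^{-4\ell}$. The entries of $\Pi^\ge$ are bounded by 1 and $D\varepsilon^2\le1$, so the effect of $\mathcal E^c$ is at most $\Pr(\mathcal E^c\mid\Omega)$. There are at most $e^\ell$ sets $T$. Consequently,

$$
\mathbb E_\Omega\sum_T(\hat c_T-c_T)^2\le4e^{-3\ell}.\tag{C.2}
$$

We have $c_T=0$ for odd $|T|$. For $|T|=2q$, apply the Cauchy–Schwarz inequality to the $(2q-1)!!$ matchings. A matching lies in $\Omega$ with probability $p^{2q}$, and it corresponds to $2^qq!\ge(2q-1)!!$ sequences of ordered pairs. Including the sequences with repeated positions only adds squares. Hence

$$
\mathbb E_\Omega\sum_{|T|=2q}c_T^2\le(\varepsilon^2p)^{2q}\,\big\|\mathbb E(\Pi^\ge)^{\otimes q}\big\|_F^2=(\varepsilon^2p)^{2q}\,\mathbb E\langle\Pi^\ge,\Pi'^\ge\rangle^q,
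$$

where primes denote an independent copy. Now

$$
\langle\Pi^\ge,\Pi'^\ge\rangle=\sum_{|S|\ge t}n^{K-|S|}\prod_{k\in S}\xi_k,\qquad \xi_k=r^{-2}\sum_{i\ne i'}G_k(i,i')G_k'(i,i').
$$

The $\xi_k$ are independent polynomials of degree 4 in uniform signs, with $\mathbb E\xi_k^2\le2n^2/r^2$. Hypercontractivity (O'Donnell, 2014, theorem 9.21) gives $\|\xi_k\|_{L_q}\le q^2\|\xi_k\|_{L_2}$. The inner product therefore has $L_q$ norm at most $(3q^2)^KNr^{-t}$.

Since $p^2Nr^{-t}=(d/b_t)^2\le\lambda^2$, we obtain

$$
\mathbb E_\Omega\sum_Tc_T^2\le\sum_{q\ge1}\big[(3D^2)^K\varepsilon^4\lambda^2\big]^q\le\frac1{8\ell^2}.
$$

Together with equation C.2 and the triangle inequality, this proves equation C.1. $\square$

**Proof of Corollary 1.** Split $\Omega$ at random, run the learner, and accept if the average of $y_x\hat{\mathcal W}_x$ on the test set is at least $\tau/2$. The restriction on $D$ ensures that $\tau\sqrt d\to\infty$.

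Under $\mathbb P_0$, the test labels are independent of the predictions. The average is centered with variance $O(1/|\Omega|)$, so the acceptance probability is $o(1)$.

Under $\mathbb P_1$, the tensor in theorem 3a has test correlation at least $3\tau/4$ with probability $1-o(1)$, by Chebyshev's inequality for sampling without replacement. Since $|y-w|=1-yw$ for $y=\pm1$ and $|w|\le1$, the learner's guarantee implies acceptance with probability at least $2/3-o(1)$. $\square$
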